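# Asymptotically optimal frames for continuous symmetrization

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can be made invariant under a finite group by averaging it over a few transformed copies of the input. Dym, Lawrence and Siegel showed that the copies must in general carry input-dependent weights if the result is to stay continuous, and left open how many copies are needed. For $n$ distinct unordered points in $\mathbb R^d$, the known lower bounds are at most $n$, while the known upper bounds are about $(d-1)n$. We prove that the answer is $(1-o(1))(d-1)n$ whenever $2\le d\le e^{o(n)}$. For weighted graphs, higher-order tensors and the weights of wide neural networks, we show that the answer is asymptotic to the dimension of the input. We obtain a similar result for the signs of eigenvectors. The lower bounds come from a Borsuk–Ulam inequality for actions that are not free but have small stabilizers.

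## 1 Introduction

Many inputs in machine learning have no preferred representation. The points of a cloud and the vertices of a graph can be listed in any order, and an eigenvector can be given either sign. Frame averaging (Puny et al., 2022) removes this ambiguity by averaging an arbitrary network over a small set of representations chosen from the input. However, the chosen set can jump when the input moves slightly, so a continuous network may become a discontinuous predictor. Weighted frames (Pozdnyakov and Ceriotti, 2023; Dym et al., 2024) avoid the jumps by letting representations fade in and out.

In this paper we determine, with the leading constant, how many evaluations of the network this requires for the most common finite symmetries.

### 1.1 Problem setting

Let a finite group $\Gamma$ act orthogonally on a Euclidean space $V$, and let $f:V\to\mathbb R$ be a predictor. Symmetrization has two steps.

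**Step 1:** given $x$, form a probability measure $\nu_x$ on the orbit $\Gamma x$ that depends only on the orbit.

**Step 2:** return $\sum_y\nu_x(\{y\})f(y)$.

The cost of Step 2 is the number of atoms of $\nu_x$. We want the smallest worst-case cost among rules that turn every continuous $f$ into a continuous output.

The central example is $\Gamma=S_n$ acting on clouds of $n$ points in $\mathbb R^d$, with $n,d\ge2$. Write $\varphi(n,d)$ for the optimal cost on clouds of distinct points, and $\bar\varphi(n,d)$ for the optimal cost when points may coincide. Dym et al. (2024, Table 1) give
$$\varphi(n,d)\le d(n-1),\qquad n/2<\bar\varphi(n,d)\le n^{2(d-1)}.$$
A recent preprint (arXiv:2612.29248) bounds $\varphi(n,d)$ above by the Schwarz genus of the configuration space, which is at most $(d-1)(n-1)+1$. It bounds $\varphi(n,d)$ below using one cycle of prime length $p\le n$. The two bounds meet when $d=2$ and $n$ is prime.

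A single $p$-cycle cannot force more than $p$ evaluations, since one can average over all its powers. So for $d\ge3$ these results leave a gap of a factor of about $d-1$. The genus is also not the answer in general: for $n=2$ it equals $d$, whereas $\varphi(2,d)=2$.

### 1.2 Our contributions

We prove a lower bound that continues to grow after averaging over subgroups becomes affordable (Theorem 2). For a broad class of permutation actions, it shows that a simple construction is asymptotically optimal (Theorems 4 and 5). The table lists the main consequences (Theorem 6, Corollaries 8 and 9).

| Input | Optimal number of evaluations | Regime |
|---|---|---|
| $n$ distinct points in $\mathbb R^d$ | $(1-o(1))(d-1)n$ | $d\ge2$, $\log d=o(n)$ |
| $n$ arbitrary points in $\mathbb R^d$ | $(1-o(1))dn$ | $d\to\infty$, $\log d=o(n)$ |
| Weighted graph on $n$ vertices | $n^2/2+O(n^{3/2})$ | $n\to\infty$ |
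| Order-$k$ tensor on $n$ vertices | $n^k-O_k(n^{k-1/2})$ | fixed $k\ge2$ |
| Network of width $q$ with $D$ parameters | $(1-O(q^{-1/2}))D$ | any depth |
| $m$ orthonormal vectors in $\mathbb R^d$, up to signs | $(1-o(1))\big(md-\binom{m+1}2\big)$ | $d\ge2$, $\log d=o(m)$ |

In particular, $\varphi(n,3)=2n-O(\sqrt n)$. All proofs are in Appendix A.

## 2 A common framework for frame size

**Definition 1 (Robust frame).** Let $\mathcal X\subseteq V$ be $\Gamma$-invariant. A *robust frame* on $\mathcal X$ assigns to each $x\in\mathcal X$ a probability measure $\nu_x$ on $\Gamma x$ such that

1. $\nu_{\gamma x}=\nu_x$ for all $\gamma\in\Gamma$;
2. $x\mapsto\int f\,d\nu_x$ is continuous on $\mathcal X$ for every continuous $f:V\to\mathbb R$.

Its *size* is $\max_x|\operatorname{supp}\nu_x|$. We write $N(\mathcal X)$ for the least size of a robust frame on $\mathcal X$.

Dym et al. (2024) work with measures on $\Gamma$. Pushing such a measure forward by $\gamma\mapsto\gamma^{-1}x$ gives $\nu_x$, and choosing one group element per atom reverses the passage. The least size is the same in both formulations.

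Let $V_{\rm free}$ be the set of points with trivial stabilizer. Restricting a frame gives $N(V_{\rm free})\le N(V)$.

### 2.1 Free actions, or small stabilizers?

For a finite group $G$, let $P_N(G)\subset\mathbb R^G$ be the set of probability vectors with at most $N$ nonzero entries. This is a compact polyhedron of dimension at most $N-1$, on which $G$ acts by translation. A *$G$-map* is a continuous equivariant map. For any subgroup $G\le\Gamma$, a robust frame of size $N$ yields a $G$-map $V_{\rm free}\to P_N(G)$ (Lemma 10).

Take $G=(\mathbb Z/p)^c$ with $p$ prime. Throughout, cohomology is Čech cohomology with coefficients in $\mathbb F_p$, which agrees with singular cohomology on manifolds. For a nonempty metric space $E$ with a free $G$-action, define its *height* by
$$\operatorname{ht}(E)=\max\{j:\ H^j(BG)\to H^j(E/G)\text{ is nonzero}\},$$
where the arrow is induced by the classifying map of the covering $E\to E/G$.

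If $G$ acted freely on $P_N(G)$, a $G$-map $E\to P_N(G)$ would force $N\ge1+\operatorname{ht}(E)$. But the action is not free once $N\ge p$. Our first result bounds the resulting loss. For $g\in G\setminus\{0\}$, let $\operatorname{lead}(g)$ be the index of its first nonzero coordinate.

**Theorem 2.** *Let $W_1,\dots,W_c$ be orthogonal representations of $G=(\mathbb Z/p)^c$, each of dimension at most $w$. Let $E\subseteq W_1\times\dots\times W_c$ be nonempty and invariant, and suppose that*
$$g\,u_i\ne u_i\qquad\text{whenever } u\in E,\ g\ne0 \text{ and } i=\operatorname{lead}(g).\tag{1}$$
*If there is a $G$-map $E\to P_N(G)$, then*
$$N\ \ge\ 1+\operatorname{ht}(E)-w\lfloor\log_pN\rfloor.$$

The reason is that a measure with $N$ atoms has a stabilizer of rank at most $\log_pN$. Appending that many components $u_i$ to the measure destroys its remaining symmetry, and this can be done continuously. In our applications the height is of order $cw$, so the loss is negligible when $c\gg\log_pN$.

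### 2.2 Frames for permutations

We treat sets, graphs, tensors and network weights together.

**Definition 3 (Array space).** Partition the vertex set $[n]$ into $T$ types. Let $\Gamma$ be the group of type-preserving permutations, assumed nontrivial. Let $\Gamma$ act on a finite set $\Omega$ of coordinates, each with a nonempty support $s(\omega)\subseteq[n]$. Assume that

1. $s(\gamma\omega)=\gamma s(\omega)$;
2. if $\gamma$ fixes $s(\omega)$ pointwise, then $\gamma\omega=\omega$;
3. each vertex $v$ has a coordinate $\omega_v$ with $s(\omega_v)=\{v\}$ and $\gamma\omega_v=\omega_{\gamma v}$.

The associated *array space* is $V=\mathbb R^\Omega$, with action $(\gamma x)_{\gamma\omega}=x_\omega$.

Put $D=|\Omega|$. Let $\Delta$ be the largest number of coordinates whose support contains a given vertex. Let $\Delta_2$ be the largest number whose support contains two given distinct vertices of the same type.

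**Size guarantee.** An array is determined by its sorted values and its upper level sets. We rank the level sets roughly by the gaps that separate them, and canonicalize them in that order. A single scalar controls the rounding of all the gaps, so each gap adds at most one atom.

**Theorem 4.** *If $\Gamma$ has $\kappa$ orbits on $\Omega$, then $N(V)\le D-\kappa$.*

**Optimality.** Our main result shows that little can be saved, even on inputs with no symmetry.

**Theorem 5.** *For every array space and every odd prime $p$,*
$$N(V_{\rm free})\ \ge\ D-n-\frac Dp-p\Big(\Delta(T+\log_pD)+n\Delta_2\Big).\tag{2}$$
*Consequently, with $R=\Delta(T+\ln D)+n\Delta_2$,*
$$D-n-3\sqrt{DR}\ \le\ N(V_{\rm free})\ \le\ N(V)\ \le\ D.\tag{3}$$

**Computation.** For point clouds, each atom in Theorem 4 is found by sorting bit strings, so the frame takes polynomial time to compute. For general arrays, the construction minimizes over $\Gamma$, and we make no claim about its running time. The lower bound holds however the frame is computed.

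### 2.3 Frames for eigenvector signs

Let $\mathrm{St}(d,m)$ be the set of orthonormal $m$-tuples in $\mathbb R^d$, with $\{\pm1\}^m$ acting by sign changes. This is the ambiguity in spectral positional encodings with simple eigenvalues (Lim et al., 2023).

**Theorem 6.** *Let $1\le m\le d$, $d\ge2$ and $K=md-\binom{m+1}2$. Then*
$$K+1-d\log_2(K+1)\ \le\ N(\mathrm{St}(d,m))\ \le\ K+1.$$

Since $K\ge md/4$ and $K+1\le d^2$, the two sides differ by at most $8K(\log_2d)/m$.

### 2.4 Connecting frames and ties

Another approach to canonicalization selects the representation that optimizes a learned score (Kaba et al., 2023). Frame size measures exactly how ambiguous this selection must be.

**Proposition 7.** *If $V_{\rm free}$ is nonempty, then*
$$N(V_{\rm free})=\min_h\ \max_{x\in V_{\rm free}}\ \Big|\operatorname*{argmax}_{y\in\Gamma x}h(y)\Big|,$$
*where $h$ ranges over continuous functions $V_{\rm free}\to\mathbb R$.*

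## 3 Applications

### 3.1 Point clouds

Here $\Omega=[n]\times[d]$, and $V_{\rm free}$ consists of the clouds of distinct points.

**Corollary 8.** *For all $n,d\ge2$,*
$$(d-1)n-3d\sqrt{n(1+\ln(nd))}\ \le\ \varphi(n,d)\ \le\ (d-1)(n-1)+1,$$
*and $\varphi(n,d)\le\bar\varphi(n,d)\le d(n-1)$. If $d\le n$, then also $\varphi(n,d)\ge(d-1)n-11d\sqrt n$.*

Thus $\varphi(n,d)\sim(d-1)n$ whenever $\log d=o(n)$. Some restriction on $d$ is necessary, because $\varphi(n,d)\le n!$.

By Proposition 7, every continuous score on ordered clouds in $\mathbb R^3$ has a cloud of distinct points on which at least $2n-O(\sqrt n)$ orderings tie for the maximum.

### 3.2 Graphs, tensors and network weights

**Corollary 9.** *Each of the following estimates holds for both $N(V)$ and $N(V_{\rm free})$.*

1. *For symmetric $n\times n$ matrices under simultaneous permutation of rows and columns, the least size is $n^2/2+O(n^{3/2})$.*
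2. *For $(\mathbb R^n)^{\otimes k}$ under the diagonal action of $S_n$, with $k\ge2$, the least size is $n^k-O_k(n^{k-1/2})$.*
3. *Consider a fully connected network with $L\ge1$ hidden layers and all widths equal to $q\ge2$. Let $V$ be the space of its $D=(L+1)q^2+Lq$ weights and hidden biases, under permutations of each hidden layer. The least size is $(1-O(q^{-1/2}))D$, uniformly in $L$.*

## 4 Discussion

### 4.1 Related work

The closest works are Dym et al. (2024), which introduced robust frames and the problem of their size, and arXiv:2612.29248, which relates that problem to the Schwarz genus. The latter also describes frames on distinct clouds as equivariant maps into $P_N(S_n)$. The upper bound $(d-1)(n-1)+1$ in Corollary 8 is therefore known, and we include a direct proof for completeness.

The genus of configuration spaces was studied by Smale (1987), Vassiliev (1988) and Karasev (2009). Splitting a configuration into blocks and multiplying their cohomology classes comes from that literature. Our input for a single block is due to Cohen (1976), in the form given by Blagojević, Lück and Ziegler (2015). Genus bounds concern maps into free spaces, and Theorem 2 is the step that transfers them to frames.

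In the proof of Theorem 2, we enlarge a set of selected indices to all indices whose regions lie within distance $\varepsilon$. The same device defines the inflated argmax and inflated top-$k$ (Soloff et al., 2024; Liang et al., 2025). Theorem 4 combines lexicographic canonical forms (see Babai and Luks, 1983) with randomly shifted geometric rounding, a standard tool that Kumabe and Yoshida (2023) use for Lipschitz algorithms.

### 4.2 Summary and future directions

For the symmetries studied here, continuous frame averaging needs a number of evaluations proportional to the dimension of the input, and we have identified the constant.

Several questions remain. When $d$ is bounded and points may coincide, we only place $\bar\varphi(n,d)$ between $(1-o(1))(d-1)n$ and $d(n-1)$. We have not determined the second-order terms, or the behavior of $\varphi(n,d)$ for exponentially large $d$. Finally, our bounds concern the worst input, so a frame may use far fewer evaluations on typical inputs.

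## A Proofs

### A.1 Proof of Theorem 2

Write $P=P_N(G)$ and $r=\lfloor\log_pN\rfloor$. For $i\in[c]$, let
$$C_i=\{\mu\in P:\ g\mu=\mu\text{ for some }g\ne0\text{ with }\operatorname{lead}(g)=i\}.$$
Each $C_i$ is closed, and it is invariant because $G$ is abelian.

No point lies in more than $r$ of these sets. Indeed, the support of $\mu$ is a nonempty union of cosets of its stabilizer, so the stabilizer has at most $N$ elements. Elements with distinct leading indices are linearly independent over $\mathbb F_p$. Hence membership in $k$ of the sets implies $p^k\le N$.

For $\varepsilon>0$, define
$$\phi_i(\mu)=\max\{\varepsilon-\operatorname{dist}(\mu,C_i),\,0\},\qquad S(\mu)=\{i:\phi_i(\mu)>0\},$$
with $\phi_i=0$ if $C_i$ is empty. The functions $\phi_i$ are continuous and invariant. For any $r+1$ nonempty sets $C_i$, the largest of the distances to them is a positive continuous function on the compact set $P$. There are finitely many such collections, so we can fix $\varepsilon$ small enough that
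$$|S(\mu)|\le r\qquad\text{for all }\mu\in P.\tag{4}$$

Let $u\mapsto\mu_u$ be the given $G$-map. Define another $G$-map by
$$\Phi(u)=\big(\mu_u,\ \phi_1(\mu_u)u_1,\ \dots,\ \phi_c(\mu_u)u_c\big)\in P\times W_1\times\dots\times W_c,$$
and let $Y=\Phi(E)$.

*The action on $Y$ is free.* Suppose $g\ne0$ fixes $\Phi(u)$, and let $i=\operatorname{lead}(g)$. Then $g$ fixes $\mu_u$, so $\mu_u\in C_i$ and $\phi_i(\mu_u)=\varepsilon$. Therefore $g$ fixes $u_i$, contradicting (1).

*The dimension of $Y$ is small.* By (4), $Y$ lies in the union of the sets $P\times\bigoplus_{i\in S}W_i$ over $S\subseteq[c]$ with $|S|\le r$. It is thus contained in a finite union of affine subspaces of dimension at most $N-1+rw$, and this number bounds its covering dimension. The quotient $Y/G$ is a separable metric space locally homeomorphic to $Y$, so it obeys the same bound. Hence $H^j(Y/G)=0$ for $j>N-1+rw$.

Since $\Phi$ is a $G$-map between free $G$-spaces, the map $H^j(BG)\to H^j(E/G)$ factors through $H^j(Y/G)$. It follows that $\operatorname{ht}(E)\le N-1+rw$. ∎

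### A.2 Proof of Theorem 4

For each orbit $O\subseteq\Omega$, let $x_{O,1}\ge\dots\ge x_{O,|O|}$ be the sorted entries of $x$ on $O$. For $e=(O,j)$ with $1\le j<|O|$, define the gap
$$a_e(x)=x_{O,j}-x_{O,j+1}.$$
There are $D-\kappa\ge1$ indices $e$, and each gap is continuous and invariant. When $a_e(x)>0$, let $A_e(x)\subset O$ be the set of positions of the $j$ largest entries. Then $A_e(\gamma x)=\gamma A_e(x)$, and
$$x=\sum_Ox_{O,|O|}\mathbf 1_O+\sum_{e:\,a_e(x)>0}a_e(x)\mathbf 1_{A_e(x)}.\tag{5}$$

Fix an order on the indices $e$. Fix also an order on $\Omega$, and order subsets of $\Omega$ lexicographically by their indicator vectors.

For $t\in\mathbb R$, give each positive gap the *level* $\lfloor t-\ln a_e(x)\rfloor$. List the positive gaps as $e_1,\dots,e_k$ by increasing level, breaking ties by index. Choose $\gamma\in\Gamma$ to minimize
$$\big(\gamma A_{e_1}(x),\dots,\gamma A_{e_k}(x)\big)$$
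lexicographically, and set $\sigma_t(x)=\gamma x$. By (5), this point does not depend on the choice of minimizer, and it depends on $x$ only through its orbit. Let $\nu_x$ be the law of $\sigma_t(x)$ for $t$ uniform on $[0,1)$.

*Size.* The list $e_1,\dots,e_k$ is a right-continuous function of $t$ with period one. It can change only when $t\equiv\ln a_e(x)\pmod1$ for some positive gap. These values cut the circle into at most $\max\{k,1\}\le D-\kappa$ arcs.

*Continuity.* Fix $x$, and fix $t$ outside those exceptional values. If $x'$ is close enough to $x$, each positive gap of $x$ stays positive at $x'$, with the same level and the same set $A_e$. Every other positive gap of $x'$ is so small that its level exceeds all of these.

The list for $x$ is therefore a prefix of the list for $x'$, so a minimizer $\gamma$ for $x'$ is also a minimizer for $x$. Thus
$$\|\sigma_t(x')-\sigma_t(x)\|=\|\gamma x'-\gamma x\|=\|x'-x\|.$$
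So $\sigma_t$ is continuous at $x$ for almost every $t$. By dominated convergence, $\int_0^1f(\sigma_t(\cdot))\,dt$ is continuous at $x$ for every continuous $f$. ∎

### A.3 Proof of Theorem 5

We use two lemmas, proved at the end of the appendix.

**Lemma 10.** *Let $\mathcal X\subseteq V_{\rm free}$ carry a robust frame $\nu$ of size $N$. Then $x\mapsto\nu_x(\{x\})$ is continuous on $\mathcal X$. Moreover, for every subgroup $G\le\Gamma$ there is a $G$-map $\mathcal X\to P_N(G)$.*

For a Euclidean space $U$, let $F(U,p)\subset U^p$ be the set of $p$-tuples of distinct points.

**Lemma 11.** *Let $p$ be an odd prime, and let $G=(\mathbb Z/p)^c$ have standard generators $g_1,\dots,g_c$. Let $U_i$ be an orthogonal representation of $\langle g_1,\dots,g_{i-1}\rangle$ of dimension $d_i\ge1$. Let $g_j$ act on $U_i^p$ diagonally if $j<i$, by a cyclic shift if $j=i$, and trivially if $j>i$. Then $E=\prod_iF(U_i,p)$ satisfies (1) with $W_i=U_i^p$, and*
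$$\operatorname{ht}(E)=(p-1)\sum_{i=1}^c(d_i-1).$$

**Step 1: blocks.** Choose as many disjoint blocks $B_1,\dots,B_c\subseteq[n]$ as possible, each consisting of $p$ vertices of one type. At most $T(p-1)$ vertices are left over. If $c=0$, then $D\le pT\Delta$ and (2) is trivial, so assume $c\ge1$.

Let $g_i$ be a $p$-cycle on $B_i$, and let $G=\langle g_1,\dots,g_c\rangle\cong(\mathbb Z/p)^c$. Pick $b_i\in B_i$ and define
$$\Lambda_i=\{\omega:\ s(\omega)\cap B_i=\{b_i\},\ \ s(\omega)\cap B_j=\varnothing\text{ for all }j>i\},\qquad \Omega_i=\bigsqcup_{a\in\mathbb Z/p}g_i^a\Lambda_i.$$
Thus $\omega\in\Omega_i$ exactly when $B_i$ is the last block that meets $s(\omega)$, and it does so in one vertex. In particular, the sets $\Omega_i$ are disjoint and $G$-invariant.

Put $U_i=\mathbb R^{\Lambda_i}$ and $d_i=|\Lambda_i|$. Since $\omega_{b_i}\in\Lambda_i$, we have $1\le d_i\le\Delta$. The generator $g_j$ permutes $\Lambda_i$ if $j<i$, and fixes it pointwise if $j>i$. Since the generators commute, $\mathbb R^{\Omega_i}\cong U_i^p$ carries the action in Lemma 11. Let $E=\prod_iF(U_i,p)$.

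**Step 2: a $G$-map from $E$ to $V_{\rm free}$.** Choose homeomorphisms $\theta_i:\mathbb R\to(i,i+1)$. Given $u=(u_{i,a})\in E$, define $x\in V$ as follows.

- For $\lambda\in\Lambda_i$, set $x_{g_i^a\lambda}=\theta_i(u_{i,a}(\lambda))$.
- For each leftover vertex $v$, set $x_{\omega_v}=-v$.
- Set all other coordinates to zero.

The map $u\mapsto x$ is continuous and $G$-equivariant. We check that $x$ has trivial stabilizer in $\Gamma$.

Suppose $\gamma x=x$. For $v\in B_i$ we have $x_{\omega_v}\in(i,i+1)$. Hence $\gamma$ preserves every block and fixes every leftover vertex.

Assume inductively that $\gamma$ fixes $B_1,\dots,B_{i-1}$ pointwise. Given $a$, write $\gamma g_i^ab_i=g_i^{a'}b_i$. For each $\lambda\in\Lambda_i$, the permutation $g_i^{-a'}\gamma g_i^a$ fixes $s(\lambda)$ pointwise, so $\gamma g_i^a\lambda=g_i^{a'}\lambda$. Since $\gamma x=x$, this gives $u_{i,a}=u_{i,a'}$, and therefore $a=a'$. Thus $\gamma$ fixes $B_i$ pointwise. By induction, $\gamma$ is the identity.

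**Step 3: counting.** Let $N=N(V_{\rm free})$. Step 2 and Lemma 10 give a $G$-map $E\to P_N(G)$, and Theorem 4 gives $N\le D$. Theorem 2 with $w=p\Delta$, together with Lemma 11, yields
$$N\ \ge\ (p-1)\sum_i(d_i-1)-p\Delta\log_pD.\tag{6}$$
Since $|\Omega_i|=pd_i$, $\sum_id_i\le D/p$ and $cp\le n$,
$$(p-1)\sum_i(d_i-1)\ \ge\ \sum_i|\Omega_i|-\frac Dp-n.\tag{7}$$

A coordinate outside $\bigcup_i\Omega_i$ is either supported on leftover vertices, or has two vertices of one block in its support. There are at most $T(p-1)\Delta$ coordinates of the first kind, and at most $c\binom p2\Delta_2\le pn\Delta_2$ of the second. Therefore
$$\sum_i|\Omega_i|\ \ge\ D-p(T\Delta+n\Delta_2).$$
Combining this with (6) and (7) proves (2).

For (3), the lower bound is trivial if $D<4R$. Otherwise, Bertrand's postulate gives an odd prime $p$ with $\sqrt{D/R}<p\le2\sqrt{D/R}$. Since $\log_pD\le\ln D$, inequality (2) gives
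$$N\ge D-n-D/p-pR\ge D-n-3\sqrt{DR}.$$
The upper bound follows from Theorem 4. ∎

### A.4 Proof of Theorem 6

Let $E=\mathrm{St}(d,m)$ and $G=(\mathbb Z/2)^m$. The quotient $E/G$ is the manifold of $m$-tuples of pairwise orthogonal lines. It is compact, of dimension $\sum_{i=1}^m(d-i)=K$.

For the upper bound, triangulate $E/G$. The open star of each vertex $v$ is contractible, so the covering $E\to E/G$ has a section $\sigma_v$ over it. Let $\lambda_v$ be the barycentric coordinate of $v$, and set
$$\nu_x=\sum_{v:\,\lambda_v(Gx)>0}\lambda_v(Gx)\,\delta_{\sigma_v(Gx)}.$$
Each $\lambda_v$ is continuous and vanishes outside the open star, and continuous functions are bounded on $E$. Hence this is a robust frame, of size at most $K+1$.

For the lower bound, choose the lines one at a time. This exhibits $E/G$ as a tower of projective bundles with fibers $\mathbb{RP}^{d-i}$. Let $t_i$ be the first Stiefel–Whitney class of the $i$th line, which lies in the image of $H^1(BG)$. The projective bundle theorem gives $\prod_it_i^{d-i}\ne0$, so $\operatorname{ht}(E)=K$.

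Condition (1) holds with $W_i=\mathbb R^d$. By Lemma 10 and Theorem 2, the least size $N$ satisfies $N\ge K+1-d\log_2N$. Substituting $N\le K+1$ in the logarithm finishes the proof. ∎

### A.5 Proof of Proposition 7

Given a robust frame of size $N$, put $h(y)=\nu_y(\{y\})$. This function is continuous by Lemma 10. On the orbit of $x$ it is the mass function of $\nu_x$, so it has at most $N$ maximizers there.

Conversely, suppose a continuous $h$ has at most $N$ maximizers on every orbit. If $N\ge|\Gamma|$, use the uniform measure on each orbit. Otherwise, let $\tau(x)$ be the $(N+1)$st largest of the numbers $h(\gamma x)$, counted with multiplicity. The function $\tau$ is continuous and invariant. The weights
$$\max\{h(\gamma x)-\tau(x),\,0\}$$
are continuous, and between $1$ and $N$ of them are positive. Normalizing them gives a robust frame of size at most $N$. ∎

### A.6 Proof of Corollary 8

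Take $s(v,k)=\{v\}$ for $(v,k)\in[n]\times[d]$. Then $D=nd$, $T=1$, $\Delta=\kappa=d$ and $\Delta_2=0$. The first lower bound follows from (3), and the upper bound on $\bar\varphi$ follows from Theorem 4.

Now let $d\le n$. The last claim is trivial for $n<4$. For $n\ge4$, choose an odd prime $p\in(\sqrt n,2\sqrt n]$. Then $\log_pD\le4$, and (2) gives
$$\varphi(n,d)\ge(d-1)n-d\sqrt n-10d\sqrt n.$$

It remains to prove the upper bound on $\varphi$. For a cloud of distinct points, let
$$\eta=\frac1n\min_{u\ne v}\|x_u-x_v\|_\infty.$$
Fix $t\in(0,1)$. For each $k\le d-1$, sort the $k$th coordinates and cut at every consecutive gap larger than $t\eta$. Let $\rho_k(v)$ be the number of these cuts below point $v$. Order the points lexicographically by
$$\big(\rho_1(v),\dots,\rho_{d-1}(v),\,x_{v,d}\big).$$

If two points have the same $\rho_k$ for all $k$, each of their first $d-1$ coordinates differs by at most $(n-1)\eta$. Their last coordinates must then differ, so the order is strict.

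The reordered cloud depends only on the orbit and on $t$. Unless $t\eta$ equals one of the gaps, the order is locally constant in the cloud. Averaging over $t$ therefore gives a robust frame, by dominated convergence. As $t$ varies, the sets of cuts form a chain of subsets of the $(d-1)(n-1)$ gaps. Hence there are at most $(d-1)(n-1)+1$ atoms. ∎

### A.7 Proof of Corollary 9

In each case Theorem 4 gives the upper bound $D$. We may assume that $n\ge4$ in parts 1 and 2, and that $q\ge4$ in part 3.

For symmetric matrices, $\Omega$ consists of the subsets of $[n]$ of size one or two, each being its own support. Thus $D=\binom{n+1}2$, $\Delta=n$ and $\Delta_2=1$. For tensors, $\Omega=[n]^k$, and the support of a tuple is its set of entries. Thus $D=n^k$, $\Delta\le kn^{k-1}$ and $\Delta_2\le k^2n^{k-2}$.

In both cases $T=1$, and the diagonal entries serve as the coordinates $\omega_v$. For a prime $p\in(\sqrt n,2\sqrt n]$, we have $\log_pD\le4$ and $\log_pD\le2k$ respectively. Parts 1 and 2 now follow from (2).

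For networks, the vertices are the $n=Lq$ hidden neurons, and the types are the $L$ hidden layers. The support of a parameter is the set of hidden neurons incident to it, and the biases serve as the coordinates $\omega_v$. Then $\Delta=2q+1$ and $\Delta_2=0$. For a prime $p\in(\sqrt q,2\sqrt q]$,
$$\log_pD\le\log_p\big((2L+1)q^2\big)\le L+4.$$
The total subtracted from $D$ in (2) is therefore $O(Lq^{3/2})=O(Dq^{-1/2})$. ∎

### A.8 Proof of Lemma 10

Fix $x_0\in\mathcal X$. The points $\gamma x_0$ are distinct, so there is a continuous $f$ that equals $1$ near $x_0$ and equals $0$ near every other point of $\Gamma x_0$. For $x$ near $x_0$, we have $\int f\,d\nu_x=\nu_x(\{x\})$. Hence $h(x)=\nu_x(\{x\})$ is continuous.

Choose a set $\mathcal R$ of representatives for the cosets $G\rho$ in $\Gamma$, and define
$$\mu_x(g)=\sum_{\rho\in\mathcal R}h\big((g\rho)^{-1}x\big),\qquad g\in G.$$
The numbers $h(\gamma^{-1}x)=\nu_x(\{\gamma^{-1}x\})$, for $\gamma\in\Gamma$, sum to one, and at most $N$ of them are nonzero. Thus $\mu_x\in P_N(G)$. The map $x\mapsto\mu_x$ is continuous, and $\mu_{g'x}(g'g)=\mu_x(g)$ for all $g'\in G$. ∎

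### A.9 Proof of Lemma 11

An element with leading index $i$ acts on $U_i^p$ as a nontrivial cyclic shift, which moves every tuple of distinct points. This proves (1).

Put $m_i=(d_i-1)(p-1)$, which is even, and let $Q_i=F(U_i,p)/\langle g_i\rangle$. We use two known facts, both immediate when $d_i=1$.

- **(F1)** The space $F(\mathbb R^d,p)$ deformation retracts $S_p$-equivariantly onto a finite cell complex of dimension $(d-1)(p-1)$ with a free cellular action (Blagojević and Ziegler, 2014, Section 3). So $H^*(Q_i)$ is finite-dimensional and vanishes above degree $m_i$.
- **(F2)** The kernel of $H^*(B\mathbb Z/p)\to H^*\big(F(\mathbb R^d,p)/(\mathbb Z/p)\big)$ is the part in degrees greater than $(d-1)(p-1)$ (Cohen, 1976; Blagojević, Lück and Ziegler, 2015, Theorem 6.1). So if $y$ generates $H^2(B\mathbb Z/p)$, then $y^{m_i/2}$ has nonzero image in $H^{m_i}(Q_i)$.

Let $G_i=\langle g_1,\dots,g_i\rangle$ and $M_i=m_1+\dots+m_i$. Define the manifold
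$$X_i=\Big(\prod_{j\le i}F(U_j,p)\Big)\Big/G_i.$$
For $j\le i$, let $y_j\in H^2(X_i)$ be the image of $y$ under the classifying map and the $j$th coordinate projection of $G_i$. We show by induction that $H^*(X_i)$ vanishes above degree $M_i$, and that
$$z_i=\prod_{j\le i}y_j^{m_j/2}\ne0\quad\text{in }H^{M_i}(X_i).$$
For $i=0$, the space is a point and $z_0=1$.

The projection $X_i\to X_{i-1}$ is a fiber bundle with fiber $Q_i$, and its monodromy is given by the action of $G_{i-1}$ on $U_i$. This group has odd order, so it acts through $SO(U_i)$. The connected group $SO(U_i)$ acts on $Q_i$, because its diagonal action on tuples commutes with the cyclic shift. Hence the monodromy is trivial on cohomology, and the Serre spectral sequence has second page
$$\mathsf E_2^{a,b}=H^a(X_{i-1})\otimes H^b(Q_i).$$

By induction and (F1), this vanishes when $a>M_{i-1}$ or $b>m_i$. So $H^*(X_i)$ vanishes above degree $M_i$, and no nonzero differential enters or leaves the corner $(M_{i-1},m_i)$.

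The class $y_i$ restricts on a fiber to the image of $y$ in $H^2(Q_i)$. By multiplicativity of the spectral sequence, $z_i$ is represented in that corner by $z_{i-1}\otimes y^{m_i/2}$. This element is nonzero by induction and (F2), so $z_i\ne0$.

Finally, $X_c=E/G$, and $z_c$ lies in the image of $H^{M_c}(BG)$. Therefore $\operatorname{ht}(E)=M_c$. ∎
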